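\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathfrak S_n}
\newcommand{\Net}{\mathcal N}
\newcommand{\xcLP}{\operatorname{xc}_{\mathrm{LP}}}
\newcommand{\xcPSD}{\operatorname{xc}_{\mathrm{PSD}}}
\newcommand{\vxcLP}{\operatorname{vxc}_{\mathrm{LP}}}
\newcommand{\vxcPSD}{\operatorname{vxc}_{\mathrm{PSD}}}

\begin{document}
\title{Linear-size semidefinite lifts for perturbed permutahedra}
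\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a polytope $Q_n$ that has the normal fan of the permutahedron and a semidefinite lift of size $O(n)$. It is obtained from the standard permutahedron by moving each facet inward by at most a $1/n$ fraction of its distance from the center. The least positive semidefinite rank of a polytope with this normal fan is therefore $\Theta(n)$. For linear lifts, and for semidefinite lifts with vertex factors of bounded rank, the corresponding order is $n\log n$. Since $Q_n$ has $n!$ vertices, Goemans' logarithmic vertex bound fails for semidefinite lifts, which answers a question of Fawzi and Safey El Din.

We also show that the standard permutahedron is exactly a Minkowski difference of two polytopes of linear positive semidefinite rank, and that every Weyl fan is the normal fan of a polytope of linear positive semidefinite rank. The construction writes the ranks of an input in the gates of a constant-depth sorting network as the digits of one coordinate. All gates can then share a single block of the lift. We do not determine the positive semidefinite rank of the standard permutahedron itself.
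\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A semidefinite program with one matrix variable of order $O(n)$ can sort $n$ numbers. More precisely, some polytope with a lift of this size has a separate vertex for each ordering of the objective coefficients, and that vertex is the optimum. A linear program with this property needs $\Omega(n\log n)$ inequalities \cite{Goemans2015}. Bhardwaj \cite{Bhardwaj2026} recently proved the same lower bound for semidefinite lifts whose vertex factors have bounded rank, and asked whether larger ranks help. We show that they save the whole logarithmic factor, once the facets of the permutahedron are allowed to move slightly.

Write $\xcPSD(P)$ for the least $r$ such that the polytope $P$ is an affine image of an affine section of the cone of real $r\times r$ positive semidefinite (PSD) matrices. Write $\xcLP(P)$ for the analogous number for the orthant $\R^r_+$. Equivalently, $\xcPSD(P)$ is the least order of PSD matrices $A_F,B_v$ such that $\tr(A_FB_v)$ is the slack of the vertex $v$ in the facet $F$ \cite{GPT2013}. As in \cite{Bhardwaj2026}, $r_k(P)$ denotes the least order when each $B_v$ has rank at most $k$.

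For $\lambda_1\le\dots\le\lambda_n$, put
\[
 P(\lambda)=\conv\{(\lambda_{\sigma(1)},\dots,\lambda_{\sigma(n)}):\sigma\in\Sn\}.
\]
The standard permutahedron $\Pi_n$ is the case $\lambda_s=s-(n+1)/2$, so it is centered at the origin. Its normal fan is the \emph{braid fan}, whose maximal cones are the chambers
\[
 C_\sigma=\{c\in\R^n:c_{\sigma^{-1}(1)}\le\dots\le c_{\sigma^{-1}(n)}\}.
\]
Any polytope with this normal fan has the face lattice and the facet normals of $\Pi_n$. In particular, it has $n!$ vertices and dimension $n-1$. Throughout, $n\ge2$.

\begin{theorem}\label{thm:main}
For every $n$ there is a rational polytope $Q_n$ whose normal fan is the braid fan, such that
\[
 \Bigl(1-\frac1n\Bigr)\Pi_n\subseteq Q_n\subseteq\Pi_n
 \qquad\text{and}\qquad
 \xcPSD(Q_n)=\Theta(n).
\]
For all large $n$, one has $\xcPSD(Q_n)\le39n$.
\end{theorem}

The main step is the following theorem. It gives a single polytope whose lift remains small after any sufficiently small permutahedron is added to it.

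\begin{theorem}\label{thm:summand}
For every $n$ there is a lattice polytope $D_n\subset\R^n$, with coordinates bounded by a polynomial in $n$, whose normal fan is the braid fan and which satisfies
\[
 \xcPSD\bigl(D_n+P(\lambda)\bigr)\le32n+O(n^{8/9})
\]
uniformly for $0\le\lambda_1\le\dots\le\lambda_n\le1$. The choice $\lambda=0$ gives the same bound for $D_n$.
\end{theorem}

\subsection{Consequences}
A polytope with $N$ vertices has $\xcLP\ge\log_2N$ \cite{Goemans2015}. Fawzi and Safey El Din proved $\xcPSD\ge\sqrt{\log_2N}$ and asked whether the square root can be removed \cite[Section 5]{FawziSafey2018}. This is Problem P2 of \cite{Bhardwaj2026}, where a positive answer is proposed as a route to $\xcPSD(\Pi_n)=\Theta(n\log n)$. Theorem~\ref{thm:main} gives a negative answer within the combinatorial type of the permutahedron. More generally, a lower bound that depends only on the face lattice or the normal fan is $O(n)$ for $\Pi_n$. The bound $n+\log_3n-O(1)$ of \cite[Theorem 4.2]{Bhardwaj2026} is of this kind, so its order is the best that such an argument can give.

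For each fixed $k$ we obtain
\[
 r_k(Q_n)=\Theta(n\log n),\qquad \xcPSD(Q_n)=\Theta(n).
\]
Thus Problem P1 of \cite{Bhardwaj2026}, and the permutahedron part of Problem P5, have sharp answers when one minimizes over polytopes with the normal fan of $\Pi_n$. Those problems are posed for $\Pi_n$ itself, and we do not settle them in that form.

For $\Pi_n$ itself, Theorem~\ref{thm:summand} gives an identity $\Pi_n+Q=R$ in which $Q$ and $R$ have lifts of size $O(n)$. The optimal value of any linear objective over $\Pi_n$ is therefore the difference of the values of two linear-size semidefinite programs. Two linear programs need size $\Omega(n\log n)$ for the same task. Theorem~\ref{thm:summand} also yields linear-size lifts for the fans of all finite Weyl groups.

\subsection{Proof method and relation to prior work}
Goemans' linear lift follows a sorting network and spends a constant number of inequalities on each comparator. Kaibel--Pashkovich \cite{KaibelPashkovich2011} extend this to other reflections, and Fiorini--Rothvo\ss--Tiwary \cite{FRT2012} express such lifts as telescoping factorizations of the slack. We use the same telescoping. Our gates, however, sort up to $O(n^{4/9})$ inputs at once, so Leighton's columnsort \cite{Leighton1985} needs only sixteen layers.

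A gate with $k$ inputs contributes a weighted Hamming distance to the slack. The weights are the distances from its input values to a threshold. We factor this term using $2k$ coordinates that belong to the gate and $k(k+1)$ further coordinates on which every vertex factor is the identity. The further coordinates are common to all gates, so they are paid for once. This requires thresholds that do not depend on the vertex, which means that the sorted inputs of each gate must interlace a fixed sequence. We arrange this by the choice of polytope: the $i$th coordinate of a vertex lists, as digits, the ranks of input $i$ in the successive gates it visits.

Two ingredients of the factorization are classical. One is the isometric embedding of $(\R,|a-b|^{1/2})$ in Hilbert space \cite{Wilson1935}. The other is the use of one identity block for many vector variables, as in quadratic matrix programming \cite{Beck2007}. The new step is the digit polytope, which allows an entire sorting network to use one such block.

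Minkowski differences of polytopes with small linear lifts were introduced by Hertrich--Loho \cite{HertrichLoho2024}. Black--Hertrich--Kober--Loho \cite{BHKL2026} simplify the linear lift of a polygon by adding a large auxiliary summand, and $D_n$ plays a similar role here. For the permutahedron no summand can lower the order of a linear lift, because a Minkowski sum has at least as many vertices as each summand. Other polytopes with small semidefinite lifts include trigonometric cyclic polytopes \cite{FSP2016} and spanning tree polytopes \cite{Pokutta2026}. The sizes of those lifts are at least of the order of the logarithm of the number of vertices.

\subsection{Organization}
Section~\ref{sec:prelim} proves the factorization lemmas. Section~\ref{sec:proof} constructs the digit polytope and proves both theorems. Section~\ref{sec:applications} derives the consequences. Section~\ref{sec:open} lists open problems and gives two further restrictions on lower-bound methods for $\Pi_n$.

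\section{Factorizations and basic bounds}\label{sec:prelim}
A \emph{PSD factorization of size $r$} of a nonnegative matrix $M$ is an expression $M(S,v)=\tr(A_SB_v)$ with real $r\times r$ PSD matrices $A_S,B_v$. We call the $B_v$ vertex factors. We use three standard facts.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item If a matrix containing the slack matrix of $P$ has a PSD factorization of size $r$, then $\xcPSD(P)\le r$ \cite{GPT2013}. The same holds for nonnegative factorizations and $\xcLP$.
\item One has $\xcPSD(P)\ge\dim P+1$ \cite[Proposition 3.2]{GRT2013}.
\item Both $\xcLP$ and $\xcPSD$ are subadditive under Cartesian products and Minkowski sums, since two lifts can be placed in diagonal blocks.
\end{enumerate}
Write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$. By Rado's theorem \cite{Rado1952},
\begin{equation}\label{eq:rado}
 P(\lambda)=\bigl\{x:\ x(S)\ge\lambda_1+\dots+\lambda_{|S|}
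 \text{ for all }S\subseteq[n],\text{ with equality for }S=[n]\bigr\}.
\end{equation}
The \emph{initial sets} of $\sigma\in\Sn$ are the sets $\sigma^{-1}([s])$, $1\le s\le n$.

\begin{lemma}\label{lem:fan}
Let $x^\sigma\in\R^n$, $\sigma\in\Sn$, be distinct points, and let $f$ be a function on subsets of $[n]$. Suppose $x^\sigma(S)\ge f(S)$ for all $S$ and $\sigma$, with equality whenever $S$ is an initial set of $\sigma$. Then $x^\sigma$ is a vertex of $\conv\{x^\pi:\pi\in\Sn\}$ with normal cone $C_\sigma$. The facet inequalities of this polytope are $x(S)\ge f(S)$ for $\varnothing\ne S\subsetneq[n]$.
\end{lemma}
\begin{proof}
Every $c\in C_\sigma$ is a multiple of the all-ones vector minus a nonnegative combination of indicator vectors of initial sets of $\sigma$. Hence $x^\sigma$ maximizes $c$, and its normal cone contains $C_\sigma$. In particular, $x^\sigma$ is a vertex. Normal cones at distinct vertices have disjoint interiors, and the chambers cover $\R^n$, so the normal cone equals $C_\sigma$. The normal fan is thus the braid fan, and the facet normals are those of $\Pi_n$. Each stated inequality is valid and is attained.
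\end{proof}

\subsection{One identity block for many terms}
\begin{lemma}\label{lem:share}
Suppose
\begin{equation}\label{eq:share}
 M(S,v)=\sum_\alpha\bigl\|Y_\alpha(v)^{\mathsf T}a_\alpha(S)-\varphi_\alpha(S)\bigr\|^2,
\end{equation}
where $a_\alpha(S)\in\R^{p_\alpha}$, $\varphi_\alpha(S)\in\R^h$ and $Y_\alpha(v)\in\R^{p_\alpha\times h}$. Then $M$ has a PSD factorization of size $h+\sum_\alpha p_\alpha$ whose vertex factors have rank $h$.
\end{lemma}
\begin{proof}
Stack the matrices $Y_\alpha(v)$ vertically, and put $I_h$ below them to obtain $Y(v)$. Let $g_\alpha(S)$ be the vector with $a_\alpha(S)$ in block $\alpha$, with $-\varphi_\alpha(S)$ in the last block, and with zeros elsewhere. The term indexed by $\alpha$ equals $\|Y(v)^{\mathsf T}g_\alpha(S)\|^2$. Take
\[
 A_S=\sum_\alpha g_\alpha(S)g_\alpha(S)^{\mathsf T},\qquad B_v=Y(v)Y(v)^{\mathsf T}.\qedhere
\]
\end{proof}

\subsection{Threshold terms}
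A \emph{threshold term of type $(k,q)$} is a function of the form
\begin{equation}\label{eq:threshold}
 T(S,v)=\sum_{i=1}^k\bigl|\xi_i(v)-\tau_{j(S)}\bigr|\,
 \bigl(z_i(S)-y_i(v,j(S))\bigr)^2.
\end{equation}
Here $\tau_0\le\dots\le\tau_q$ are constants, $j(S)\in\{0,\dots,q\}$, and $\xi_i(v)\in[\tau_0,\tau_q]$. The real functions $z_i$ and $y_i$ are arbitrary, except that $y_i(v,0)=0$. The essential requirement is that the thresholds $\tau_j$ do not depend on $v$. Different terms may use different thresholds.

\begin{lemma}\label{lem:threshold}
A sum of threshold terms of types $(k_\alpha,q_\alpha)$ has a PSD factorization of size
\[
 h+\sum_\alpha(k_\alpha+q_\alpha),\qquad\text{where }h=\max_\alpha k_\alpha(q_\alpha+1),
\]
whose vertex factors have rank $h$.
\end{lemma}
\begin{proof}
Consider one term \eqref{eq:threshold}. For $\xi\in[\tau_0,\tau_q]$, let $\chi_\xi\in L^2(\R)$ be the indicator function of $[\tau_0,\xi]$. Then $\|\chi_\xi-\chi_{\xi'}\|^2=|\xi-\xi'|$. The span $E$ of $\chi_{\tau_0},\dots,\chi_{\tau_q}$ has dimension at most $q$, since $\chi_{\tau_0}=0$. Let $u(\xi)\in\R^{q+1}$ consist of the projection of $\chi_\xi$ onto $E$, in orthonormal coordinates padded with zeros, followed by the distance from $\chi_\xi$ to $E$. Since $\chi_{\tau_j}\in E$, Pythagoras' theorem gives
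\[
 \|u(\xi)-u(\tau_j)\|^2=|\xi-\tau_j|\qquad(0\le j\le q).
\]
Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\R^k$. With $j=j(S)$, it follows that $T(S,v)=\|Z\|^2$, where
\begin{align}
 Z&=\sum_i\bigl(z_i(S)-y_i(v,j)\bigr)\,\mathbf e_i\otimes\bigl(u(\xi_i(v))-u(\tau_j)\bigr)\notag\\
 &=\sum_i z_i(S)\,\mathbf e_i\otimes u(\xi_i(v))\;+\;W_j(v)\;-\;z(S)\otimes u(\tau_j)\label{eq:three}
\end{align}
and
\[
 W_j(v)=\sum_i y_i(v,j)\,\mathbf e_i\otimes\bigl(u(\tau_j)-u(\xi_i(v))\bigr).
\]
Note that $W_0=0$. Let the rows of $Y(v)$ be the $k$ vectors $\mathbf e_i\otimes u(\xi_i(v))$ and the $q$ vectors $W_1(v),\dots,W_q(v)$. Let $a(S)$ consist of $z(S)$ followed by the indicators of $j(S)=1,\dots,q$. Put $\varphi(S)=z(S)\otimes u(\tau_{j(S)})$, which depends only on $S$. Then $Z=Y(v)^{\mathsf T}a(S)-\varphi(S)$.

Do this for every term, pad the vectors with zeros to length $h$, and apply Lemma~\ref{lem:share}.
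\end{proof}

\section{Proof of the linear bound}\label{sec:proof}
We first attach a polytope to any sorting network with large gates and write its slacks as sums of threshold terms. We then choose a network of constant depth. Finally, we add a second polytope of linear PSD rank, which brings the sum close to $\Pi_n$.

\subsection{The digit polytope of a network}
A \emph{network} with $n$ inputs and $L$ layers has $n$ wires at each level $0,\dots,L$. A \emph{gate} in layer $l$ has $k$ input wires at level $l-1$ and an ordered list of $k$ output wires at level $l$. It places its input values on its outputs in nondecreasing order. We call $k$ its size, and allow $k=1$. The inputs of the gates in layer $l$ partition level $l-1$, and their outputs partition level $l$. The wires at levels $0$ and $L$ are numbered by $[n]$. The network \emph{sorts} if the values at level $L$ are always in nondecreasing order.

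Fix a sorting network $\Net$ and an integer $m\ge2$ that bounds its gate sizes. For $\sigma\in\Sn$, place an item $i$ of value $\sigma(i)$ on input wire $i$. Let $\rho_l(i,\sigma)\in\{0,\dots,m-1\}$ be the number of smaller items in the gate that item $i$ visits in layer $l$. Define
\begin{equation}\label{eq:digits}
 d^\sigma_i=\sum_{l=1}^Lm^{L-l}\rho_l(i,\sigma),\qquad
 D(\Net)=\conv\{d^\sigma:\sigma\in\Sn\}.
\end{equation}
If $\Net$ is a single gate, then $D(\Net)$ is a translate of $\Pi_n$.

\begin{proposition}\label{prop:network}
For $0\le\lambda_1\le\dots\le\lambda_n\le1$, the normal fan of $D(\Net)+P(\lambda)$ is the braid fan. Its slack matrix has a PSD factorization of size at most
\[
 2Ln+m(m+1),
\]
with vertex factors of rank at most $m(m+1)$.
\end{proposition}
\begin{proof}
Put $x^\sigma_i=d^\sigma_i+\lambda_{\sigma(i)}$. We run a permutation and a subset through the network independently.

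\emph{The weights of a permutation.}
If a wire $e$ at level $l$ carries item $i$, give it the weight
\[
 \xi_e=\xi_e(\sigma)=\sum_{j=l+1}^Lm^{L-j}\rho_j(i,\sigma)+\lambda_{\sigma(i)}.
\]
The weights at level $0$ are the coordinates of $x^\sigma$. Because the network sorts, the weights at level $L$ are $\lambda_1,\dots,\lambda_n$, in this order. At level $l$ we have
\[
 0\le\xi_e\le(m^{L-l}-1)+1=m^{L-l}.
\]
Let $G$ be a gate of size $k$ in layer $l$, with outputs $o_1,\dots,o_k$, and put $w=w_G=m^{L-l}$. Suppose the input $e$ carries an item with exactly $\rho$ smaller items in $G$. That item leaves on $o_{\rho+1}$, so
\begin{equation}\label{eq:interlace}
 \xi_e=w\rho+\xi_{o_{\rho+1}}\in[\,w\rho,\ w(\rho+1)\,].
\end{equation}
Thus the input weights interlace $0,w,\dots,kw$ for every $\sigma$.

\emph{The marks of a subset.}
For $S\subseteq[n]$, mark the input wires in $S$. Whenever a gate $G$ has $s_G=s_G(S)$ marked inputs, mark its first $s_G$ outputs. Let $z_e=z_e(S)$ be $1$ on marked wires and $0$ on the others. Then $1-z_e$ is the value on $e$ when the network is given the indicator vector of $[n]\setminus S$. Hence the marked wires at level $L$ are $1,\dots,|S|$.

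\emph{The contribution of one gate.}
For an input $e$ of $G$ and $0\le s\le k$, let $y_e(\sigma,s)$ be $1$ if $e$ carries one of the $s$ smallest items in $G$, and $0$ otherwise. Take $s=s_G$, and let all sums over $e$ run over the inputs of $G$. By \eqref{eq:interlace},
\begin{equation}\label{eq:smallest}
 \sum_e\xi_ey_e=w\binom s2+\sum_{a=1}^s\xi_{o_a}.
\end{equation}
Since $\sum_ez_e=\sum_ey_e=s$, we obtain
\begin{align}
 T_G(S,\sigma)&:=\sum_e\xi_ez_e-\sum_{a=1}^s\xi_{o_a}-w\binom s2\notag\\
 &\phantom{:}=\sum_e(\xi_e-ws)(z_e-y_e)
 =\sum_e|\xi_e-ws|\,(z_e-y_e)^2.\label{eq:gate}
\end{align}
The last equality uses \eqref{eq:interlace} again. If $y_e=1$, then $\xi_e\le ws$ and $z_e-y_e\in\{0,-1\}$. If $y_e=0$, then $\xi_e\ge ws$ and $z_e-y_e\in\{0,1\}$. Therefore $T_G$ is a threshold term of type $(k,k)$, with $\tau_j=wj$ and $j(S)=s_G(S)$.

\emph{Summing over the gates.}
Each marked wire at levels $1,\dots,L-1$ is an output of one gate and an input of another. Its weight cancels in the sum of the $T_G$. This gives
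\begin{equation}\label{eq:telescope}
 x^\sigma(S)-f(S)=\sum_GT_G(S,\sigma)\ge0,
 \qquad
 f(S):=\sum_{a=1}^{|S|}\lambda_a+\sum_Gw_G\binom{s_G(S)}2.
\end{equation}
Suppose $S$ is an initial set of $\sigma$. By induction on the level, the marked wires are exactly those carrying the items of $S$, because these are the smallest items in every gate. Thus $z_e=y_e$ at every gate, and $x^\sigma(S)=f(S)$.

\emph{The fan and the factorization.}
The base-$m$ digits of $d^\sigma_i$ determine the path of item $i$ through the network. That path ends on wire $\sigma(i)$, so the points $d^\sigma$ are distinct. Lemma~\ref{lem:fan}, with $\lambda=0$, shows that $D(\Net)$ has the braid fan. The point $(\lambda_{\sigma(i)})_i$ maximizes every $c\in C_\sigma$ over $P(\lambda)$. Hence $D(\Net)+P(\lambda)$ also has the braid fan, and its $n!$ vertices are the $x^\sigma$. By Lemma~\ref{lem:fan}, its slacks are given by \eqref{eq:telescope}. The gate sizes sum to $Ln$, so Lemma~\ref{lem:threshold} gives the required factorization.
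\end{proof}

\subsection{Networks of constant depth}
The next lemma is a form of Leighton's columnsort \cite{Leighton1985}. We include a proof to fix the parameters.

\begin{lemma}\label{lem:columnsort}
For each fixed $j\ge1$ and every $n$, there is a sorting network with $n$ inputs, $4^j$ layers, and gates of size $O(n^{(2/3)^j})$.
\end{lemma}
\begin{proof}
First let $j=1$ and $n=2b^3$. The first layer has $b$ gates of size $2b^2$. For $a\in[b]$, gate $a$ of the second layer receives, from each first-layer gate, the outputs whose index is congruent to $a$ modulo $b$. It also has size $2b^2$. Assign its $p$th output the position $(p-1)b+a$. Cut the $n$ positions into $2b$ consecutive segments of length $b^2$. The third layer sorts the pairs of segments $(1,2),(3,4),\dots$, and the fourth sorts the pairs $(2,3),(4,5),\dots$. Unused wires pass through gates of size one.

Gates commute with nondecreasing maps of the values, so it suffices to check inputs in $\{0,1\}^n$. Suppose gate $i$ of the first layer receives $t_i$ zeros, and put $\beta=\sum_i\lfloor t_i/b\rfloor$. Each second-layer gate receives between $\beta$ and $\beta+b$ zeros. After the second layer, positions up to $\beta b$ therefore hold zeros, and positions beyond $\beta b+b^2$ hold ones. The remaining positions form an interval $J$ contained in two consecutive segments. Sorting any interval of positions preserves the zeros before $J$ and the ones after $J$. Some gate in the last two layers contains $J$, and after that gate the sequence is sorted.

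For general $n$, take $b=\lceil(n/2)^{1/3}\rceil$. Give the $2b^3-n$ extra inputs distinct values, in a fixed order, larger than all the others. Their paths do not depend on the other inputs. Deleting these paths leaves a sorting network with $n$ inputs and gates of size at most $2b^2=O(n^{2/3})$.

To pass from $j$ to $j+1$, replace every gate by such a four-layer network.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summand}]
Take $j=2$ in Lemma~\ref{lem:columnsort}, so that $L=16$ and $m=O(n^{4/9})$, and put $D_n=D(\Net)$. Its vertices have integer coordinates in $[0,m^{16})$. Proposition~\ref{prop:network} gives the normal fan and the size $32n+O(n^{8/9})$.
\end{proof}

\begin{remark}\label{rem:explicit}
The lift can be written down in polynomial time. Use a PSD matrix variable $X$, a free variable $\xi_e$ for each wire, and free variables $\gamma_{e,s}$. For a gate $G$ of size $k$, let $g_G(z,s)$ be the vector supplied by Lemmas~\ref{lem:share} and~\ref{lem:threshold}. It is affine in $z\in\R^k$. For $0\le s\le k$, equate coefficients of $z$ in
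\[
 g_G(z,s)^{\mathsf T}Xg_G(z,s)
 =\sum_e\gamma_{e,s}(z_e^2-z_e)+\sum_e(\xi_e-ws)z_e
 +ws^2-w\binom s2-\sum_{a=1}^s\xi_{o_a}.
\]
This gives $O(k^3)$ linear equations for each gate. Set the weights at level $L$ equal to $\lambda$, let $x$ be the weights at level $0$, and require $x([n])=f([n])$.

By \eqref{eq:interlace} and \eqref{eq:smallest}, the vertex $x^\sigma$ is feasible with $X=B_\sigma$ and $\gamma_{e,s}=|\xi_e-ws|$. Conversely, evaluating the identities at the marks of $S$ and summing over the gates gives $x(S)\ge f(S)$. If $m$ is rounded up to a square, then $u(ws)=\sqrt w\,(1,\dots,1,0,\dots,0)$ is integral. The equations then have integer coefficients of polynomial magnitude, and $\lambda$ occurs only on the right-hand side.
\end{remark}

\subsection{Moving the polytope close to the permutahedron}
Threshold terms also describe a permutahedron whose generating vector has few distinct entries. These entries serve as the fixed thresholds.

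\begin{lemma}\label{lem:coarse}
There is a rational nondecreasing vector $\mu\in\R^n$ such that
\[
 \Bigl(1-\frac2{3n}\Bigr)\Pi_n\subseteq P(\mu)\subseteq\Pi_n,
 \qquad
 \xcPSD(P(\mu))\le(1+4\sqrt2)\,n+O(\sqrt n).
\]
\end{lemma}
\begin{proof}
\emph{The approximation.}
By \eqref{eq:rado}, $\Pi_n$ is defined by $x([n])=0$ and $x(S)\ge-\psi(|S|)$, where $\psi(s)=s(n-s)/2$. Take as nodes the integers $k^2$ and $k^2+k$, $k\ge0$, that are at most $n/2$, together with $\lfloor n/2\rfloor$ and the images of all these numbers under $s\mapsto n-s$. There are $2\sqrt{2n}+O(1)$ nodes. Let $\widehat\psi$ be the piecewise linear interpolant of $\psi$ at the nodes, and put
\[
 \mu_s=\widehat\psi(s-1)-\widehat\psi(s).
\]
Since $\widehat\psi$ is concave, $\mu$ is nondecreasing. It has $2\sqrt{2n}+O(1)$ distinct entries, and $\mu_1+\dots+\mu_s=-\widehat\psi(s)$.

Suppose the integer $s\le n/2$ lies strictly between consecutive nodes $a<b$. If $k^2<s<k^2+k$, then $(s-a)(b-s)\le k^2/4\le s/3$. If $k^2+k<s<(k+1)^2$, then
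\[
 (s-a)(b-s)\le\frac{(k+1)^2}4\le\frac{k^2+k+1}3\le\frac s3.
\]
In both cases,
\[
 0\le\psi(s)-\widehat\psi(s)=\frac{(s-a)(b-s)}2\le\frac s6
 =\frac{\psi(s)}{3(n-s)}\le\frac2{3n}\,\psi(s).
\]
By symmetry, $(1-\frac2{3n})\psi\le\widehat\psi\le\psi$ at every integer in $[0,n]$. The inclusions follow from \eqref{eq:rado}.

\emph{The factorization.}
Let $\tau_0<\dots<\tau_q$ be the distinct entries of $\mu$. Let $x$ be a vertex of $P(\mu)$, and let $S\ne\varnothing$ have indicator vector $z$. Define $j=j(S)$ by $\tau_j=\mu_{|S|}$. Put $y_i(x,j)=1$ if $x_i<\tau_j$, and $y_i(x,j)=0$ otherwise. Then $\sum_i(x_i-\tau_j)y_i=\sum_{a\le|S|}(\mu_a-\tau_j)$, and hence
\begin{equation}\label{eq:hamming}
 x(S)-\sum_{a=1}^{|S|}\mu_a=\sum_{i=1}^n(x_i-\tau_j)(z_i-y_i)
 =\sum_{i=1}^n|x_i-\tau_j|\,(z_i-y_i)^2.
\end{equation}
Split $[n]$ into at most $\lceil\sqrt n\rceil$ groups, each of size at most $\lceil\sqrt n\rceil$. The sum over each group is a threshold term. Lemma~\ref{lem:threshold} gives size at most $n+(2q+1)\lceil\sqrt n\rceil$, as claimed.
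\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d$ be a vertex of $D_n$ and put $D'=(D_n-d)/(2m^{16})$. This polytope contains the origin. Each $x\in D'$ has $x([n])=0$ and $|x_i|\le1/2$. For a nonempty proper subset $S$ of size $s$, it follows that
\[
 |x(S)|\le\tfrac12\min\{s,n-s\}\le\tfrac12s(n-s).
\]
Thus $D'\subseteq\Pi_n$. With $\mu$ as in Lemma~\ref{lem:coarse}, define
\begin{equation}\label{eq:Q}
 Q_n=\Bigl(1-\frac1{3n}\Bigr)P(\mu)+\frac1{3n}D'.
\end{equation}
Convexity gives $Q_n\subseteq\Pi_n$. Since $0\in D'$,
\[
 Q_n\supseteq\Bigl(1-\frac1{3n}\Bigr)\Bigl(1-\frac2{3n}\Bigr)\Pi_n
 \supseteq\Bigl(1-\frac1n\Bigr)\Pi_n.
\]
The normal fan of a Minkowski sum is the common refinement of the fans of its summands, which here is the braid fan. Finally, the dimension bound and subadditivity give
\[
 n\le\xcPSD(Q_n)\le(33+4\sqrt2)\,n+O(n^{8/9}),
\]
and $33+4\sqrt2<39$.
\end{proof}

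\section{Applications}\label{sec:applications}
\subsection{Vertex counts and bounded vertex ranks}
We use two results of Bhardwaj. In a size-$r$ PSD factorization of a slack matrix, at most $3^{rk}$ vertex factors have rank at most $k$ \cite[Theorem 1.1]{Bhardwaj2026}. Also, $r_1(P)\le\xcLP(P)$, and $r_1(P)$ is the least dimension of a space of functions on the vertices from which every facet slack is a sum of squares \cite[Proposition 2.5]{Bhardwaj2026}.

\begin{corollary}\label{cor:ranks}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item The polytope $Q_n$ has $N=n!$ vertices and $\xcPSD(Q_n)=O(\log N/\log\log N)$.
\item For each fixed $k\ge1$, both $\xcLP(Q_n)$ and $r_k(Q_n)$ are $\Theta(n\log n)$.
\item For each fixed $\varepsilon>0$, some lattice polytope with the braid fan has a slack factorization of size $O(n)$ with vertex factors of rank $O(n^\varepsilon)$.
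\end{enumerate}
The constants may depend on $k$ and $\varepsilon$.
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and Stirling's formula. For (iii), choose $j$ with $2(2/3)^j\le\varepsilon$ in Lemma~\ref{lem:columnsort} and apply Proposition~\ref{prop:network}.

For (ii), the quoted results give
\[
 \frac{\log_3n!}{k}\le r_k(Q_n)\le\xcLP(Q_n).
\]
It remains to bound $\xcLP$ for the two summands in \eqref{eq:Q}, which we do by the usual comparator argument. Consider $p$ wires with weights $\xi_e$ and marks $z_e\in\{0,1\}$, of which $s$ equal one. Sort the weights increasingly and the marks decreasingly by one network with $O(p\log p)$ comparators \cite{AKS1983}. A comparator with inputs $(\xi,z)$ and $(\xi',z')$ decreases $\sum_e\xi_ez_e$ by
\[
 (\xi-\xi')_+(z-z')_++(\xi'-\xi)_+(z'-z)_+.
\]
Hence $\sum_e\xi_ez_e$ minus the sum of the $s$ smallest weights has a nonnegative factorization of size $O(p\log p)$. The slack of $P(\mu)$ has this form with $p=n$. By \eqref{eq:interlace} and \eqref{eq:smallest}, so does each $T_G$, with $p$ the size of $G$. Summing over the sixteen layers gives $\xcLP(Q_n)=O(n\log n)$.
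\end{proof}

\subsection{Permutahedra as Minkowski differences}
The virtual extension complexity $\vxcLP(P)$ is the minimum of $\xcLP(Q)+\xcLP(R)$ over polytopes with $P+Q=R$ \cite{HertrichLoho2024}. Define $\vxcPSD(P)$ in the same way. The next result involves no perturbation.

\begin{corollary}\label{cor:virtual}
If $\lambda\in\R^n$ has distinct entries, then
\[
 \vxcPSD(P(\lambda))=\Theta(n),\qquad \vxcLP(P(\lambda))=\Theta(n\log n),
\]
with constants independent of $\lambda$. In particular, this holds for $\Pi_n$.
\end{corollary}
\begin{proof}
After translating and scaling, we may assume $\lambda\in[0,1]^n$. Theorem~\ref{thm:summand}, with $Q=D_n$, gives $\vxcPSD(P(\lambda))\le64n+O(n^{8/9})$. The comparator argument above, with $Q$ a point, gives the linear programming upper bound. In any identity $P(\lambda)+Q=R$, the normal fan of $R$ refines the braid fan. Thus $R$ has dimension at least $n-1$ and at least $n!$ vertices. This gives $\xcPSD(R)\ge n$ and $\xcLP(R)\ge\log_2n!$.
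\end{proof}

\subsection{Other Weyl fans}
\begin{corollary}\label{cor:weyl}
There is an absolute constant $C$ such that the fan of Weyl chambers of every finite crystallographic root system of rank $n$ is the normal fan of a polytope $P$ with $\xcPSD(P)\le Cn$.
\end{corollary}
\begin{proof}
By taking Cartesian products, we may assume that the root system is irreducible. The five exceptional systems affect only the constant, and type $A$ is Theorem~\ref{thm:summand}. For the other types, put $K=D_n+P(\lambda)\subset\R^n_+$ and
\[
 P=\{x\in\R^n:-x'\le x\le x'\text{ for some }x'\in K\}.
\]
Then $\xcPSD(P)\le\xcPSD(K)+2n$. Suppose the numbers $|c_i|$ are distinct and nonzero, and that the vector of these numbers lies in $C_\sigma$. The unique maximizer of $c$ over $P$ is $(\sign(c_i)\,x^\sigma_i)_i$.

For $\lambda_s=s/n$, all coordinates of $x^\sigma$ are positive. Distinct signed orderings therefore give distinct vertices, and we obtain the fan of types $B$ and $C$.

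For $\lambda_s=(s-1)/n$, exactly one coordinate of $x^\sigma$ vanishes. It belongs to the smallest item, all of whose digits are zero. Two signed orderings now give the same vertex precisely when they differ at most in the sign of that item. The resulting normal cones are the chambers of type $D$.
\end{proof}

\section{Open problems}\label{sec:open}
\begin{enumerate}[label=\textbf{Q\arabic*.},leftmargin=2.5em,itemsep=5pt]
\item \emph{The standard permutahedron.} Is $\xcPSD(\Pi_n)=O(n)$? Our proof does not give this. If the values $1,\dots,n$ themselves are used as weights, a first-layer gate can receive any subset of them of the right size. Its inputs then interlace no fixed sequence, and Lemma~\ref{lem:threshold} does not apply with $O(k)$ thresholds for a gate of size $k$.
\item \emph{The leading constant.} Does some polytope with the braid fan have PSD rank $(1+o(1))n$?
\item \emph{Vertex ranks.} How small can the vertex ranks be in a linear-size factorization of such a polytope? The count of \cite{Bhardwaj2026} forces $\Omega(\log n)$, and Corollary~\ref{cor:ranks} attains $O(n^\varepsilon)$.
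\end{enumerate}

\subsection{Scope of lower-bound methods}
A superlinear lower bound for $\xcPSD(\Pi_n)$ cannot depend only on the normal fan, by Theorem~\ref{thm:main}. It cannot extend to all polytopes that have $\Pi_n$ as a Minkowski summand, by Theorem~\ref{thm:summand}. Lemma~\ref{lem:share} gives two more restrictions. Such a bound cannot add up over Cartesian products, and it cannot survive arbitrary constant-factor changes of the slacks.

\begin{proposition}\label{prop:barriers}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item For every $t\ge1$, the $t$th Cartesian power satisfies
\[
 t(n-1)+1\le\xcPSD(\Pi_n^t)\le t(n-1)+\binom n2.
\]
\item There is an absolute constant $C$ with the following property. If $M$ is the slack matrix of $\Pi_n$, then some matrix $M'$ with $M\le M'\le CM$ entrywise has a PSD factorization of size at most $Cn$.
\end{enumerate}
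\end{proposition}
\begin{proof}
The lower bound in (i) is the dimension bound. For the upper bound, $M(S,\sigma)$ counts the pairs with $i\in S$, $j\notin S$ and $\sigma(i)>\sigma(j)$. With $z$ the indicator vector of $S$, this gives
\[
 M(S,\sigma)=\frac14\sum_{i<j}
 \Bigl(\sign\bigl(\sigma(i)-\sigma(j)\bigr)(z_i-z_j)+(z_i-z_j)^2\Bigr)^2.
\]
This is a single term of \eqref{eq:share}, with $a(S)=(z_i-z_n)_{i<n}$ and $h=\binom n2$. Use one such term for each factor of $\Pi_n^t$. For a facet arising from one factor, set $a_\alpha$ and $\varphi_\alpha$ to zero in all the others. Lemma~\ref{lem:share} gives the bound.

For (ii), Assouad's theorem \cite{Assouad1983} provides constants $C_0,p$ and a map $u:\R\to\R^p$ such that
\[
 |a-b|\le\|u(a)-u(b)\|^2\le C_0|a-b|\qquad(a,b\in\R).
\]
Identity \eqref{eq:hamming} holds for every generating vector, so it writes $M$ as one threshold term of type $(n,n-1)$. Use this map $u$ in \eqref{eq:three}, and put $M'=\|Z\|^2$. Then $M\le M'\le C_0M$, and Lemma~\ref{lem:share} gives a factorization of size at most $(p+2)n$.
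\end{proof}

\end{document}
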